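# Local convergence of order 5/4 of SQP for planar elliptic optimal control problems with overlapping control and mixed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the SQP method for semilinear elliptic optimal control problems with a control constraint and a mixed control-state constraint. The known quadratic convergence theorem requires the two active sets to be separated. We drop this requirement, allow non-unique multipliers, and impose a second-order condition only on the critical cone. If the domain is planar, simply connected and of class $C^{1,1}$, and the integrand is quadratic in the control, then the primal errors in $H^2\times L^2$ locally satisfy $e_k\le (Ce_0)^{\kappa^{k-1}}$ for every $\kappa<5/4$. Examples show that this estimate can fail for every $\kappa>5/4$, and in three dimensions for every $\kappa>1$. Without the additional restrictions on the domain and the integrand, we prove local Q-superlinear convergence in both dimensions.

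**Keywords:** optimal control, sequential quadratic programming, mixed control-state constraints, non-unique multipliers, order of convergence.

## 1. Introduction

We analyze the sequential quadratic programming (SQP) method for the problem

$$\text{Minimize } f(y,u):=\int_\Omega\phi(\xi,y,u)\,d\xi \tag{P}$$

over $u\in L^\infty(\Omega)$, subject to

$$Ay+d(\xi,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.1}$$

$$u\ge0,\qquad \varepsilon u+y\ge y_c\quad\text{in }\Omega, \tag{1.2}$$

where $\Omega\subset\mathbb R^N$ and $N\in\{2,3\}$. The second inequality arises from the Lavrentiev regularization of a state constraint (Meyer, Rösch and Tröltzsch, 2006).

Griesse, Metla and Rösch (2010, Theorem 7.1) proved local quadratic convergence of SQP for (P), building on Alt (1990) and Alt et al. (2010). They require coercivity of the Hessian of the Lagrangian on all solutions of the linearized state equation. They also require that the sets on which the two constraints are nearly active be disjoint. This separation condition concerns the unknown solution, and it excludes every contact between the active sets. Without it, the multipliers need not be unique.

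Later results for PDE-constrained problems, such as Hoppe and Neitzel (2021) and Casas and Mateos (2025), treat control constraints. The latter authors use a no-gap second-order condition together with strict complementarity. In finite dimensions, Bonnans (1994) needs only second-order sufficiency and a unique multiplier. Non-unique multipliers are usually handled by constant rank conditions or by modifying the method, see Wright (2002) and Wu, Wang and Hu (2026).

Our main contribution is a sharp error estimate for the unmodified method with no assumption on the active sets. Assume the second-order condition on the critical cone at one multiplier. Let $\Omega$ be a simply connected planar $C^{1,1}$ domain, and let $\phi$ be quadratic in $u$. Then the iterates $x^k=(y^k,u^k)$ locally satisfy

$$\|x^k-x^*\|_{H^2\times L^2}\le\big(C_\kappa\|x^0-x^*\|_{H^2\times L^2}\big)^{\kappa^{k-1}}\qquad\text{for all }\kappa\in(1,5/4). \tag{1.3}$$

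In particular, the R-order is at least $5/4$ (Theorem 6.2). In general, (1.3) fails already for $k=2$ if $\kappa>5/4$, and for $N=3$ it fails if $\kappa>1$ (Theorem 7.1). Sharpness refers here to the estimate, which is uniform in the starting point. We do not construct a single sequence of R-order exactly $5/4$.

Under the general assumptions of Sections 2 and 3, the primal convergence is still Q-superlinear (Theorem 6.1). If the active sets are separated, we recover the quadratic estimate under the weaker second-order condition (Corollary 6.1).

The key observation is that the state error $z$ and the adjoint error $q$ each nearly solve an elliptic equation wherever the other is not small. In the plane, this makes the cubic differential $\partial q\,(\partial z)^2$ nearly holomorphic, and hence small. The tools for exploiting this are classical. They are the division by a positive solution, as in Alessandrini (2012) and Kenig, Silvestre and Wang (2015), the similarity principle (Vekua, 1962), and the Hopf-type fact that a holomorphic differential on a disc which is real along the boundary must vanish. To our knowledge, the resulting product estimate (Proposition 5.1) is new.

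Sections 2 and 3 contain the assumptions and the optimality conditions. Section 4 analyzes one SQP step, and Section 5 proves the product estimate. The convergence theorems follow in Section 6 and the examples in Section 7. An estimate for the Cauchy–Riemann operator is proved in the Appendix.

We write $\|\cdot\|_s$ for $L^s$ norms, $(\cdot,\cdot)$ for the $L^2$ scalar product, and $\mathbf 1_S$ for indicator functions. We set

$$Y:=H^2(\Omega)\cap H^1_0(\Omega),\qquad X:=Y\times L^\infty(\Omega),\qquad W:=X\times Y\times L^\infty(\Omega)^2 .$$

For $e=(z,v)$, let $\|e\|:=\|z\|_Y+\|v\|_2$. Distances between adjoint states are taken in $L^\infty(\Omega)$. The letter $C$ denotes generic constants.

## 2. Assumptions and properties of the state equation

The following standing assumptions are those of Griesse, Metla and Rösch (2010).

**(A1)** The bounded domain $\Omega$ is convex or of class $C^{1,1}$. Moreover, $y_c\in L^\infty(\Omega)$ and $\varepsilon>0$.

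**(A2)** $Ay=-\operatorname{div}(A_0\nabla y)+cy$, where $c\in L^\infty(\Omega)$ and $A_0$ is Lipschitz, uniformly positive definite and possibly nonsymmetric. The associated bilinear form is coercive on $H^1_0(\Omega)$.

**(A3)** The function $d$ is measurable in $\xi$ and $C^2$ in $y$. Uniformly in $\xi$, it and its derivatives up to order two are locally bounded and locally Lipschitz in $y$. Moreover, $d_y\ge0$.

**(A4)** The function $\phi$ has the same regularity with respect to $(y,u)$, and $\phi_{uu}\ge m_0>0$.

Let $A^\star$ be the formal adjoint of $A$. For $0\le V\le M$, the operators $A+V$ and $A^\star+V$ are isomorphisms from $Y$ onto $L^2(\Omega)$ (Grisvard, 1985). Their inverses are bounded independently of $V$ and, by coercivity, preserve positivity. The embedding $Y\hookrightarrow C(\overline\Omega)$ is compact.

**Lemma 2.1.** *Let $0\le V\le M$, $p\in Y$ and $0\le\mu\in L^2(\Omega)^2$ satisfy*

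$$(A^\star+V)p+a_1=\mu_2,\qquad a_2-p=\mu_1+\varepsilon\mu_2 .$$

*Then $\|p\|_Y\le C\|a\|_2$ and $\|\mu\|_\infty+\|A^\star p\|_\infty\le C\|a\|_\infty$.*

*Proof.* We have $\varepsilon\mu_2=\theta(\mu_1+\varepsilon\mu_2)$ for a function $0\le\theta\le1$. Hence $(A^\star+V+\theta/\varepsilon)p=\theta a_2/\varepsilon-a_1$, which bounds $p$. The second equation then bounds $\mu$, and the first bounds $A^\star p$. ∎

## 3. First- and second-order optimality conditions

For $x=(y,u)$ and $e=(z,v)$, put

$$g(x):=(u,\ \varepsilon u+y-y_c),\qquad Ge:=(v,\ \varepsilon v+z).$$

Fix $x^*\in X$ satisfying (1.1) and (1.2). Let $L:=A+d_y(y^*)$ and $\mathcal A_i:=\{g_i(x^*)=0\}$. Denote by $\Lambda$ the set of $\lambda=(p,\mu)\in Y\times L^\infty(\Omega)^2$ with

$$L^\star p+\phi_y(x^*)=\mu_2,\quad \phi_u(x^*)-p=\mu_1+\varepsilon\mu_2,\quad \mu\ge0,\quad(\mu,g(x^*))=0. \tag{FON}$$

Let $\mathcal P$ be the set of the corresponding adjoint states $p$. By Lemma 2.1, $\Lambda$ is bounded. It is also weakly$^*$ closed, so $\mathcal P$ is compact in $L^\infty(\Omega)$. Every $\lambda\in\Lambda$ satisfies

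$$f'(x^*)e=(\mu,Ge)+(p,v-Lz)\qquad\text{for all }e\in Y\times L^2(\Omega). \tag{3.1}$$

The Hessian of the Lagrangian is multiplication by the matrix

$$H(x,p):=\nabla^2\phi(x)+\operatorname{diag}(d_{yy}(y)p,\,0).$$

The next assumption is in force from now on.

**(A5)** There is $\lambda^*=(p^*,\mu^*)\in\Lambda$ such that $(H(x^*,p^*)e,e)>0$ for all nonzero $e$ in the critical cone

$$\mathcal C:=\{e\in Y\times L^2(\Omega):\ Lz=v,\ \ (Ge)_i\ge0\text{ on }\mathcal A_i\ (i=1,2),\ \ (\mu^*,Ge)=0\}.$$

We write $w^*=(x^*,\lambda^*)$. The second-order condition of Griesse, Metla and Rösch (2010) implies (A5).

We first show that the Hessian on $\mathcal C$ does not depend on the multiplier. In finite dimensions, this property follows from a constant rank condition (Andreani, Echagüe and Schuverdt, 2010). Here it is automatic, owing to the following unique continuation theorem.

*If $O\subset\Omega$ is open and connected, $q\in H^2_{\rm loc}(O)$, $|A^\star q|\le C|q|$, and $q$ vanishes on a set of positive measure, then $q\equiv0$.*

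Indeed, the Caccioppoli and Sobolev inequalities show that $q$ vanishes to infinite order at a density point of its zero set (de Figueiredo and Gossez, 1992). Strong unique continuation for Lipschitz principal coefficients then applies (Hörmander, 1985, Theorem 17.2.6).

**Lemma 3.1.** *If $p\in\mathcal P$ and $(z,v)\in\mathcal C$, then $(p-p^*)z=0$.*

*Proof.* Let $(p,\mu)\in\Lambda$, $q=p-p^*$, $\nu=\mu-\mu^*$ and $e=(z,v)$. Then $L^\star q=\nu_2$ and $q=-\nu_1-\varepsilon\nu_2$. By (3.1), $(\mu,Ge)=(\mu^*,Ge)=0$. The integrands are nonnegative, so

$$\nu_1v=\nu_2(\varepsilon v+z)=0\quad\text{a.e.}$$

Let $O$ be a component of the open set $\{z\ne0\}$. In $O$ we have $\nu_1\nu_2=0$, and therefore $|L^\star q|\le|q|/\varepsilon$.

Suppose that $q\not\equiv0$ in $O$. Then $q\ne0$ a.e. in $O$. Hence $v=0$ or $v=-z/\varepsilon$ at almost every point of $O$, so $zLz\le0$ there. Testing with $z\mathbf 1_O\in H^1_0(\Omega)$ and using coercivity gives $z=0$ in $O$, a contradiction. ∎

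The next two statements use the standard compactness argument for Legendre forms (Bonnans and Shapiro, 2000).

**Lemma 3.2.** *Let $\hat x_n\to x^*$ and $\hat p_n\to p\in\mathcal P$ in $L^\infty$. Let $e_n\rightharpoonup e$ in $Y\times L^2(\Omega)$, where*

$$\|e_n\|=1,\qquad(Ge_n)_i\ge0\text{ on }\mathcal A_i,\qquad\|Lz_n-v_n\|_2\to0,\qquad(\mu^*,Ge_n)\to0 .$$

*Then $e\in\mathcal C$ and $\liminf(H(\hat x_n,\hat p_n)e_n,e_n)>0$.*

*Proof.* Clearly $e\in\mathcal C$. Moreover, $z_n\to z$ and $H(\hat x_n,\hat p_n)\to H(x^*,p)$ uniformly. If $e\ne0$, the lower limit is at least $(H(x^*,p)e,e)$, which is positive by Lemma 3.1 and (A5). If $e=0$, it is at least $m_0\liminf\|v_n\|_2^2$. This is positive because $1=\|e_n\|\le C\|v_n\|_2+o(1)$. ∎

**Corollary 3.1.** *There are $\alpha,K,R_0>0$ such that*

$$\alpha\|e\|^2\le(H(\hat x,\hat p)e,e)+\tfrac12(\mu^*,Ge)+K\|Lz-v\|_2^2 \tag{3.2}$$

*whenever $g(x^*+e)\ge0$ and each of $\|e\|$, $\|\hat x-x^*\|_\infty$, $\operatorname{dist}(\hat p,\mathcal P)$ is at most $R_0$.*

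*Proof.* Otherwise, take counterexamples $e_n$ for $\alpha=R_0=1/n$ and $K=n$. Note that $(\mu^*,Ge_n)=(\mu^*,g(x^*+e_n))\ge0$. Thus

$$(\mu^*,Ge_n)+n\|Lz_n-v_n\|_2^2\le C\|e_n\|^2 .$$

A subsequence of $e_n/\|e_n\|$ then contradicts Lemma 3.2. ∎

## 4. The SQP method

Given $\hat w=(\hat x,\hat p,\hat\mu)\in W$, write $\hat H=H(\hat x,\hat p)$ and $\hat e=(\hat z,\hat v)=\hat x-x^*$. The subproblem is

$$\text{Minimize } J(x):=f'(\hat x)(x-\hat x)+\tfrac12(\hat H(x-\hat x),x-\hat x) \tag{QP}$$

over $x\in Y\times L^2(\Omega)$, subject to $g(x)\ge0$ and

$$Ay+d(\hat y)+d_y(\hat y)(y-\hat y)=u .$$

A KKT point $w^+=(x^+,p^+,\mu^+)$ consists of a feasible $x^+$, of $p^+\in Y$, and of $0\le\mu^+\in L^2(\Omega)^2$ with $(\mu^+,g(x^+))=0$, such that

$$\begin{aligned}(A^\star+d_y(\hat y))p^++\phi_y(\hat x)+(\hat H(x^+-\hat x))_1&=\mu_2^+,\\ \phi_u(\hat x)+(\hat H(x^+-\hat x))_2-p^+&=\mu_1^++\varepsilon\mu_2^+ .\end{aligned} \tag{4.1}$$

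Since (QP) may be nonconvex, its solution has to be localized. We call a KKT point with $\|x^+-x^*\|\le R_0$ a **successor** of $\hat w$. An **SQP sequence** is a sequence in which each element is a successor of the previous one. No rule for choosing among multipliers is imposed.

Let $\mathcal N_\delta$ be the set of $\hat w$ for which $\|\hat e\|$, $\|\hat e\|_\infty$ and $\operatorname{dist}(\hat p,\mathcal P)$ are at most $\delta$. Throughout this section, $\hat w\in\mathcal N_\delta$ with $\delta$ sufficiently small.

For $x=x^*+e$, the linearized state equation reads $(A+d_y(\hat y))z=v-r_0$, where $r_0=d(\hat y)-d(y^*)-d_y(\hat y)\hat z$. Equivalently,

$$Lz=v-r,\qquad r=r_0+(d_y(\hat y)-d_y(y^*))z,\qquad |r|\le C(\hat z^2+|\hat zz|). \tag{4.2}$$

**Lemma 4.1.** *The point $\hat w$ has a successor whose primal part is a local minimizer of (QP).*

*Proof.* The choice $v=|r_0|$ gives $z\ge0$, and hence a feasible point with $\|e\|\le C\delta^2$. The functional $J$ is weakly lower semicontinuous, so it has a minimizer among the feasible points with $\|e\|\le R_0$. On this set, (3.1), (3.2) and (4.2) give

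$$J(x)-J(x^*)\ge(\mu^*,Ge)+\tfrac12(\hat He,e)-C\delta\ge\tfrac\alpha2\|e\|^2-C\delta .$$

The minimizer therefore satisfies $\|e\|^2\le C\delta<R_0^2$, and it is a local minimizer of (QP).

Given $h\in L^2(\Omega)^2$, put $v=|h_1|+|h_2|/\varepsilon$ and $z=(A+d_y(\hat y))^{-1}v\ge0$. Then $G(z,v)\ge h$. Hence the regularity condition of Zowe and Kurcyusz (1979) holds in $L^2(\Omega)^2$, and multipliers exist. ∎

Let $w^+$ be any successor, and put $e=x^+-x^*$. For $(p,\mu)\in\Lambda$, put $q=p^+-p$ and $\nu=\mu^+-\mu$. Subtracting (FON) from (4.1) yields

$$\nu_2-L^\star q=(\hat He)_1+\varrho_1,\qquad q+\nu_1+\varepsilon\nu_2=(\hat He)_2+\varrho_2, \tag{4.3}$$

where

$$\varrho=\nabla\phi(\hat x)-\nabla\phi(x^*)-\nabla^2\phi(\hat x)\hat e+\big((d_y(\hat y)-d_y(y^*))p^+-d_{yy}(\hat y)\hat p\hat z,\ 0\big).$$

By Lemma 2.1, $\|p^+\|_Y\le C$. Hence

$$|\varrho_1|\le C(|\hat e|^2+|\hat z||p^+-\hat p|),\qquad|\varrho_2|\le C|\hat e|^2 . \tag{4.4}$$

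Test (4.3) with $e$, and use (4.2) and complementarity. This gives

$$(\hat He,e)+(\mu^+,g(x^*))+(\mu,g(x^+))=(q,r)-(\varrho,e). \tag{4.5}$$

For $g(x)\ge0$ and $\mu\ge0$, we measure primal and dual errors by

$$\begin{aligned}E(x)&:=\|x-x^*\|+(\mu^*,g(x))^{1/2},\\ D(\lambda)&:=(\mu,g(x^*))^{1/2}+\|\nu_2-L^\star q\|_1+\|q+\nu_1+\varepsilon\nu_2\|_2 ,\end{aligned}$$

where in the definition of $D$ we take $(q,\nu)=\lambda-\lambda^*$. Note that $D$ vanishes on all of $\Lambda$.

**Lemma 4.2.** *Every successor belongs to $W$ and satisfies $\|\mu^+\|_\infty+\|A^\star p^+\|_\infty\le C$ and*

$$\|e\|_\infty\le C\big(\|e\|+\operatorname{dist}(p^+,\mathcal P)+\|\hat e\|_\infty^2\big). \tag{4.6}$$

*With $q=p^+-p^*$ and $\hat q=\hat p-p^*$, we have*

$$E(x^+)^2+D(\lambda^+)^2\le C\Big(\int_\Omega|q|\hat z^2+\|q\hat z\|_1^2+\|\hat q\hat z\|_1^2+\|\hat e\|^4+\|\varrho_2\|_2^2\Big)\le C\|\hat e\|^2 . \tag{4.7}$$

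*Proof.* Let $a=\phi_{uu}(\hat x)$ and $(p,\mu)\in\Lambda$. Complementarity implies

$$u^+=\max\{0,\ (y_c-y^+)/\varepsilon,\ u^+-(\mu_1^++\varepsilon\mu_2^+)/a\},$$

and the same formula holds for $(x^*,\mu)$. By (4.3), the last entries of the two maxima differ by $(p^+-p-\phi_{uy}(\hat x)z-\varrho_2)/a$. This proves (4.6). The bounds for $\mu^+$ and $A^\star p^+$ now follow from Lemma 2.1.

Next, use (4.5) with $\lambda^*$, together with (3.2):

$$\alpha\|e\|^2+(\mu^+,g(x^*))+\tfrac12(\mu^*,g(x^+))\le\|qr\|_1+C(\|\varrho_1\|_1+\|\varrho_2\|_2)\|e\|+K\|r\|_2^2 .$$

By (4.2) and (4.4),

$$\begin{aligned}\|qr\|_1&\le C\int_\Omega|q|\hat z^2+C\|q\hat z\|_1\|e\|,\\ \|r\|_2&\le C(\|\hat e\|^2+\delta\|e\|),\\ \|\varrho_1\|_1&\le C(\|\hat e\|^2+\|q\hat z\|_1+\|\hat q\hat z\|_1).\end{aligned}$$

Young's inequality gives the first estimate in (4.7), where the two residuals in $D$ are bounded by means of (4.3). The second estimate holds because $q$, $\hat q$ and $\hat e$ are uniformly bounded. ∎

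**Lemma 4.3.** *The following hold uniformly over all successors.*

(a) *$\operatorname{dist}(p^+,\mathcal P)\to0$ as $\|\hat e\|\to0$.*

(b) *For each $\eta>0$ there is $\delta>0$ such that $\|e\|\le\eta\|\hat e\|$ for all $\hat w\in\mathcal N_\delta$.*

*Proof.* (a) Let $\|\hat e_n\|\to0$. By (4.7), $D(\lambda_n^+)\to0$. The $\lambda_n^+$ are bounded, and their weak$^*$ limit points therefore satisfy (FON). The claim follows from the compactness of $Y\hookrightarrow L^\infty(\Omega)$.

(b) Suppose that $\hat w_n\in\mathcal N_{1/n}$ and $\tau_n:=\|e_n\|>\eta\|\hat e_n\|$. By (4.7) and (4.2), $\tau_n\to0$ and

$$\|r_n\|_\infty+(\mu^*,Ge_n)\le C\tau_n^2 .$$

Along a subsequence, $e_n/\tau_n\rightharpoonup(z,v)$, and $\hat p_n\to p'$, $p_n^+\to p$ uniformly with $p,p'\in\mathcal P$. Lemma 3.2 gives $(z,v)\in\mathcal C$ and $\liminf\tau_n^{-2}(\hat H_ne_n,e_n)>0$.

Now use (4.5) with a multiplier whose adjoint state is $p$. Then $(q_n,r_n)=o(\tau_n^2)$. Moreover, $(p-p')z=0$ by Lemma 3.1, so

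$$|(\varrho_n,e_n)|\le C\|\hat e_n\|_\infty\tau_n^2+C\tau_n\int_\Omega|p_n^+-\hat p_n||z_n|=o(\tau_n^2).$$

Thus $(\hat H_ne_n,e_n)\le o(\tau_n^2)$, a contradiction. ∎

## 5. A product estimate in the plane

To obtain an order of convergence from (4.7), we need a quantitative version of Lemma 3.1.

**Proposition 5.1.** *Let $\Omega\subset\mathbb R^2$ be simply connected and of class $C^{1,1}$. Let $M>0$ and $0<\eta<1/2$. Then there is $C$ with the following property. If $0\le V\le M$ and $z,q\in Y$ satisfy $\|z\|_Y\le M$, $\|A^\star q\|_\infty\le M$ and*

$$\int_\Omega|q|\,|(A+V)z|+|z|\,|(A^\star+V)q|\ \le\ \delta$$

*for some $\delta>0$, then*

$$\int_\Omega|q|\,z^2\le C\delta^{1/2-\eta}.$$

*Proof.* We may assume that $\delta\le1$. Put $l=\log(2/\delta)$.

*Step 1: Reduction to the disc.* Let $\varphi_1,\varphi_2$ solve $(A+V)\varphi_1=0$ and $(A^\star+V)\varphi_2=0$ with boundary values $1$. By elliptic regularity, $\varphi_1$, $\varphi_2$ and $q$ are uniformly bounded in $W^{2,4}(\Omega)$. By comparison, $\varphi_i$ dominates the solution for $V\equiv M$. That solution is positive on $\overline\Omega$ by Harnack's inequality. Hence $\varphi_i\ge1/C$.

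Put

$$Z=z/\varphi_1,\qquad Q=q/\varphi_2,\qquad F_1=|(A+V)z|,\qquad F_2=|(A^\star+V)q|.$$

Let $S$ be the symmetric part of $A_0$, rescaled to have determinant one. The division removes the zero-order terms, so

$$|\operatorname{div}(S\nabla Z)|\le C(F_1+|\nabla Z|),\qquad|\operatorname{div}(S\nabla Q)|\le C(F_2+|\nabla Q|).$$

We now use Lichtenstein's theorem (Hildebrandt and von der Mosel, 2005). For a Jordan domain of class $C^{1,\alpha}$ with a $C^{0,\alpha}$ metric, it provides a conformal $C^{1,\alpha}$ diffeomorphism from the closed unit disc $\overline{\mathbb D}$ onto the closed domain. For the metric $S^{-1}$, this map transforms $\int S\nabla\cdot\nabla$ into the Dirichlet form. Pull back all functions, keeping their names. Then $Z,Q\in H^1_0(\mathbb D)$ and

$$|\Delta Z|\le C(F_1+|\nabla Z|),\qquad|\Delta Q|\le C(F_2+|\nabla Q|),$$

$$\|F_1\|_2+\|F_2\|_\infty\le C,\qquad\int_{\mathbb D}|Q|F_1+|Z|F_2\le C\delta .$$

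Regularity on the disc gives $\|Z\|_{H^2}+\|Q\|_{W^{2,4}}\le C$. The function $Z_1:=(Z^2+|\nabla Z|^2)^{1/2}$ is bounded in $H^1(\mathbb D)$, and thus in every $L^s$ with $s<\infty$.

*Step 2: A triangular $\bar\partial$-system.* Let $\zeta$ be the complex coordinate, and let $1<s<2$. For $i\in\{0,1\}$ and $j\in\{0,1,2\}$, put

$$\Phi_{ij}=Q^{1-i}(\partial Q)^i\,Z^{2-j}(\partial Z)^j\in W^{1,s}(\mathbb D).$$

The tangential derivatives of $Q$ and $Z$ vanish on $\partial\mathbb D$, so $\zeta\partial Q$ and $\zeta\partial Z$ are real there. Hence $\zeta^3\Phi_{12}$ is real on $\partial\mathbb D$. All other $\Phi_{ij}$ vanish on $\partial\mathbb D$.

Since $4\bar\partial\partial=\Delta$, the product rule gives

$$|\bar\partial\Phi_{ij}|\le C\big(|\Phi_{ij}|+|\Phi_{i+1,j}|+|\Phi_{i,j+1}|+h\big),\qquad h:=F_2Z_1^2+F_1(|Q|+|\nabla Q|)Z_1 ,$$

where terms with indices out of range are omitted. Apply Lemma A.1 by descending induction on $i+j$. We obtain

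$$\Xi:=\big\|(|Q|+|\nabla Q|)Z_1^2\big\|_s\le C_s\|h\|_1 . \tag{5.1}$$

*Step 3: Estimate of $h$.* First, $\int F_2Z^2\le C\delta$. Next, $\|F_1Q\|_1\le C\delta$ and $\|F_1Q\|_2\le C$. Interpolation and Hölder's inequality give $\int F_1|Q|Z_1\le C\delta^{1/2}$.

Let $\vartheta(t)=\operatorname{sgn}(t)\log(1+|t|/\delta)$. Then

$$\int\frac{|\nabla Z|^2}{|Z|+\delta}=-\int\vartheta(Z)\Delta Z\le Cl .$$

The function $(|Z|+\delta)F_2^2$ is uniformly bounded and has $L^1$ norm at most $C\delta$. Its $L^t$ norm is therefore at most $C\delta^{1/t}$ for $t>1$. Taking $t$ close to one, we get

$$\int F_2|\nabla Z|^2\le(Cl)^{1/2}\Big(\int(|Z|+\delta)F_2^2|\nabla Z|^2\Big)^{1/2}\le C\delta^{1/2-\eta}.$$

For the remaining term, Hölder's inequality gives

$$\int F_1|\nabla Q|Z_1\le\Big(\int\frac{|\nabla Q|^3Z_1^3}{|Q|+\delta}\Big)^{1/3}\Big(\int(|Q|+\delta)F_1\Big)^{1/3}\Big(\int F_1^2\Big)^{1/3}.$$

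The last two integrals are at most $C\delta$ and $C$. In the first, we integrate by parts:

$$\begin{aligned}\int\frac{|\nabla Q|^3Z_1^3}{|Q|+\delta}&=-\int\vartheta(Q)\operatorname{div}\big(Z_1^3|\nabla Q|\nabla Q\big)\\&\le Cl\int|\nabla Q|Z_1^2\,\big(|\nabla^2Q|Z_1+|\nabla Q||\nabla Z_1|\big)\le Cl\,\big\||\nabla Q|Z_1^2\big\|_2 .\end{aligned}$$

*Step 4: Absorption.* The function $|\nabla Q|Z_1^2$ is bounded in $L^4$. By interpolation, its $L^2$ norm is at most $C\Xi^{1-\beta}$, where $\beta\to0$ as $s\to2$. Thus (5.1) becomes

$$\Xi\le C\delta^{1/2-\eta}+C(\delta l)^{1/3}\,\Xi^{(1-\beta)/3}.$$

It follows that $\Xi\le C\delta^{1/2-\eta}+C(\delta l)^{1/(2+\beta)}$. Choose $s$ so that $1/(2+\beta)>1/2-\eta$. Since $\int_\Omega|q|z^2\le C\Xi$, the proof is complete. ∎

## 6. Local convergence analysis of SQP

For an SQP sequence $w^k=(x^k,\lambda^k)$, write $e^k=(z^k,v^k)=x^k-x^*$ and $q^k=p^k-p^*$.

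**Theorem 6.1.** *Assume (A1)–(A5). There is $r_*>0$ with the following property. If $w^0\in\mathcal N_{r_*}$, then an SQP sequence starting at $w^0$ exists, and any finite one can be continued. Every such sequence satisfies*

$$\|e^{k+1}\|\le\tfrac12\|e^k\|,\qquad\|e^{k+1}\|=o(\|e^k\|),\qquad\|e^k\|_\infty+\operatorname{dist}(p^k,\mathcal P)\to0 .$$

*Proof.* Fix $\delta$ so small that the results of Section 4 apply, that Lemma 4.3(b) holds with $\eta=1/2$, and that $C\delta\le1/2$ for the constant in (4.6). By Lemma 4.3(a) and (4.6), there is $r_*\le\delta$ such that the set $\mathcal N_\delta\cap\{\|\hat e\|\le r_*\}$ contains all successors of its elements. Lemma 4.1 gives existence, and the first inequality follows.

Lemma 4.3(a) now yields $\operatorname{dist}(p^k,\mathcal P)\to0$. By (4.6), $\|e^{k+1}\|_\infty\le\frac12\|e^k\|_\infty+o(1)$, so $\|e^k\|_\infty\to0$. Lemma 4.3(b) then applies eventually with any $\eta>0$. ∎

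The next lemma connects the error measures $E$ and $D$ with the hypothesis of Proposition 5.1.

**Lemma 6.1.** *Let $(x,\lambda)\in W$ with $g(x)\ge0$ and $\mu\ge0$. Put $e=(z,v)=x-x^*$, $(q,\nu)=\lambda-\lambda^*$ and $r=v-Lz$. Then there is a measurable $\theta:\Omega\to\{0,1\}$ such that*

$$\int_\Omega|q|\,|(L+\theta/\varepsilon)z|+|z|\,|(L^\star+\theta/\varepsilon)q|\le C\big(E(x)^2+D(\lambda)^2+\|qr\|_1\big).$$

*Proof.* Put $a=Ge$, $m=\nu_1+\varepsilon\nu_2$, $\tau_1=\nu_2-L^\star q$ and $\tau_2=q+m$. Then

$$(\nu,a)=(\tau_1,z)+(\tau_2,v)-(q,r).$$

Since $|\nu_i|\le\mu_i+\mu_i^*$ and $|a_i|\le g_i(x)+g_i(x^*)$, we obtain

$$\begin{aligned}\int_\Omega|\nu_1a_1|+|\nu_2a_2|&\le(\nu,a)+2(\mu,g(x^*))+2(\mu^*,g(x))\\&\le C\big(E(x)^2+D(\lambda)^2+\|qr\|_1\big).\end{aligned} \tag{6.1}$$

Let $\theta=0$ where $|\nu_2a_1|\le|\nu_1a_2|$, and $\theta=1$ elsewhere. The pair $(v+\theta z/\varepsilon,\ \nu_2-\theta m/\varepsilon)$ equals $(a_1,\nu_2)$ in the first case and $(a_2,-\nu_1)/\varepsilon$ in the second. Moreover, $z=a_2-\varepsilon a_1$ and

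$$\min\{|\nu_2a_1|,|\nu_1a_2|\}\le|\nu_1a_1|^{1/2}|\nu_2a_2|^{1/2}.$$

Consequently,

$$|m|\,|v+\theta z/\varepsilon|+|z|\,|\nu_2-\theta m/\varepsilon|\le C(|\nu_1a_1|+|\nu_2a_2|).$$

The claim follows from (6.1), from $q=\tau_2-m$, and from the identities

$$(L+\theta/\varepsilon)z=v+\theta z/\varepsilon-r,\qquad(L^\star+\theta/\varepsilon)q=\nu_2-\theta m/\varepsilon-\tau_1+\theta\tau_2/\varepsilon .\qquad∎$$

We can now prove the main result. Its condition on $\phi$ holds for the usual integrands $\psi(\xi,y)+\frac\nu2u^2$.

**Theorem 6.2.** *Assume (A1)–(A5). Let $\Omega\subset\mathbb R^2$ be simply connected and of class $C^{1,1}$, and let $\phi_{uu}$ be independent of $u$. For every $\kappa\in(1,5/4)$ there is $C_\kappa$ such that all SQP sequences with $w^0\in\mathcal N_{r_*}$ satisfy*

$$\|e^{j+k}\|\le\big(C_\kappa\|e^j\|\big)^{\kappa^{k-1}}\qquad(j\ge0,\ k\ge1). \tag{6.2}$$

*In particular, $x^k\to x^*$ in $Y\times L^2(\Omega)$ with R-order at least $5/4$.*

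*Proof.* Since $\phi_u$ is affine in $u$, we have $|\varrho_2|\le C(\hat z^2+|\hat z\hat v|)$. Hence $\|\varrho_2\|_2\le C\|\hat e\|^2$. Also $\|q\hat z\|_1^2\le\|q\|_1\int|q|\hat z^2$, and likewise for $\hat q$. Put

$$T_k:=\sup_{j\ge k}\int_\Omega|q^j|(z^k)^2 .$$

Then (4.7) yields

$$E(x^{k+1})^2+D(\lambda^{k+1})^2\le C(T_k+\|e^k\|^4). \tag{6.3}$$

For $k\ge1$, let $r^k=v^k-Lz^k$ and

$$t_k:=E(x^k)+D(\lambda^k)+\sup_{j\ge k}\|q^jr^k\|_1^{1/2}.$$

By (4.2) and (4.7),

$$\|e^k\|\le t_k\le C\|e^{k-1}\| . \tag{6.4}$$

For $j>k$, we have $D(\lambda^j)\le C\|e^{j-1}\|\le C\|e^k\|$. Thus $D(\lambda^j)\le Ct_k$ for all $j\ge k$. The right-hand side in Lemma 6.1, applied to $(x^k,\lambda^j)$, is therefore at most $Ct_k^2$.

Suppose that $t_k>0$. Apply Proposition 5.1 with

$$z=z^k/t_k,\qquad q=q^j,\qquad V=d_y(y^*)+\theta/\varepsilon,\qquad\delta=Ct_k,\qquad\eta=5/2-2\kappa .$$

The required bound on $A^\star q^j$ comes from Lemma 4.2. We obtain $T_k\le Ct_k^{2\kappa}$, which is trivially true if $t_k=0$.

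By (4.2), $|r^{k+1}|\le C((z^k)^2+(z^{k+1})^2)$. Hence

$$\sup_{j\ge k+1}\|q^jr^{k+1}\|_1\le C(T_k+\|e^{k+1}\|^2).$$

Together with (6.3), this proves $t_{k+1}\le Ct_k^\kappa$ for all $k\ge1$.

For $c\ge1$ with $c^{\kappa-1}\ge C$, it follows that $ct_{k+1}\le(ct_k)^\kappa$. Iterating from the index $j+1$ and using (6.4) gives (6.2). Since $e^j\to0$, we can choose $j$ with $C_\kappa\|e^j\|<1$. This gives the R-order. ∎

Finally, we recover the quadratic estimate of Griesse, Metla and Rösch (2010) under (A5).

**Corollary 6.1.** *Assume (A1)–(A5). Suppose that the sets $S_i^\sigma=\{g_i(x^*)\le\sigma\}$, $i=1,2$, are disjoint for some $\sigma>0$. Then every SQP sequence starting sufficiently close to $w^*$ in $W$ satisfies*

$$\|w^{k+1}-w^*\|_W\le C\|w^k-w^*\|_W^2 .$$

*Proof.* Let $t=\|\hat w-w^*\|_W$ be small, and put $(q,\nu)=\lambda^+-\lambda^*$. By (4.6), (4.7) and Lemma 4.3(a), $\|e\|_\infty$ is small. Hence $\nu_i=0$ outside $S_i^\sigma$, and $\varepsilon\nu_2=\theta(\nu_1+\varepsilon\nu_2)$ with $\theta=\mathbf 1_{S_2^\sigma}$. Now (4.3) gives

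$$(L^\star+\theta/\varepsilon)q=\tfrac\theta\varepsilon\big((\hat He)_2+\varrho_2\big)-(\hat He)_1-\varrho_1 .$$

Since $\|\varrho\|_\infty\le C(t^2+t\|q\|_Y)$, we get $\|q\|_Y\le C(\|e\|+t^2)$. Inserting this into (4.7) yields $\|e\|+\|q\|_Y\le Ct^2$. Then (4.6) bounds $\|e\|_\infty$ by $Ct^2$. The second equation in (4.3) and $\nu_1\nu_2=0$ do the same for $\|\nu\|_\infty$. ∎

## 7. Sharpness of the error estimate

Put $\kappa_2=5/4$ and $\kappa_3=1$.

**Theorem 7.1.** *Let $\Omega$ be the unit ball in $\mathbb R^N$, $N\in\{2,3\}$. There is a problem satisfying (A1)–(A5), with $\phi_{uu}\equiv1$, that has the following properties.*

1. *For every multiplier, the Hessian is coercive on the whole subspace $\{Lz=v\}$.*
2. *There are SQP sequences $(w_n^k)_{k\ge0}$ with $0<t_n:=\|w_n^0-w^*\|_W\to0$ and*
$$\|x_n^1-x^*\|\ge t_n^{1+o(1)},\qquad\|x_n^2-x^*\|\ge t_n^{\kappa_N+o(1)}\qquad(n\to\infty).$$

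*The subproblems in these two steps are strictly convex.*

Thus, without separation, there is no uniform one-step estimate of any order above one. Moreover, (6.2) fails for $\kappa>\kappa_N$.

In the construction, both constraints are active on a thin tube around a zero set of $y^1$. In the second step, the linearization error $(y^1)^2$ is paid for on this tube. The tube can be much thicker for $N=3$, where a harmonic function can vanish to high order along a line.

*Proof.* **Step 1: The form of the data.** Let $\varepsilon=1$, and let $I,B\subset\Omega$ be disjoint. Put

$$y^*=p^*=0,\qquad u^*=\mathbf 1_I,\qquad y_c=\mathbf 1_B-1,\qquad\mu_2^*=\mathbf 1_B .$$

Let $\mu_1^*=0$ on $I$ and $\frac12\le\mu_1^*\le1$ elsewhere. Choose a smooth $\psi$ with $|\psi'|\le1$ and $\psi(y)=y^2/2$ near $0$. Define

$$A=-\Delta+V-1,\qquad d=u^*+y+b\,\psi(y),$$

$$\phi=\tfrac12(u-u^*)^2+\tfrac12\gamma y^2+\mu_1^*u+\mu_2^*(u+y).$$

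Here $V,b,\gamma$ are functions of $\xi$ with $|V|\le1$ and $|b|,|\gamma|\le b_0$, where $b_0$ is a small absolute constant.

The first Dirichlet eigenvalue of $\Omega$ exceeds $2$, so (A1)–(A4) hold. Also (FON) holds. By Lemma 2.1, $\mathcal P$ is bounded by an absolute constant. Hence property 1, and with it (A5), holds for small $b_0$.

For small $\|\hat y\|_\infty$, problem (QP) amounts to minimizing

$$\tfrac12\|v\|_2^2+\mathcal G(e)+\tfrac12(\gamma z,z)+\tfrac12\big(b\hat p(z-\hat y),z-\hat y\big),\qquad\mathcal G(e):=(\mu^*,Ge), \tag{7.1}$$

subject to $g(x^*+e)\ge0$ and

$$(-\Delta+V+b\hat y)z=v+\tfrac12b\hat y^2 . \tag{7.2}$$

This problem is strictly convex if $|\hat p|\le1$.

Choose disjoint balls $\Omega_n\Subset\Omega$ for $n=44,48,52,\dots$. Unless specified otherwise, $V=b=\gamma=0$, and $\mu_1^*=1$ outside $I$. The sets $I$ and $B$ lie in the union of the balls.

Fix $n$, and translate the coordinates so that $\Omega_n=\{|\xi|<R\}$. The data in $\Omega_n$ will depend on a small parameter $\rho$. The symbols $\lesssim$, $\asymp$ and $o(\cdot)$ refer to $\rho\to0$. They may depend on $n$, on $R$, and on a parameter $\eta$ introduced in Step 4. They do not depend on the data in the other balls.

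**Step 2: Geometry.** Write $\xi=(\xi_1,\xi')$, $\xi^\circ=(\rho/2,0)$ and $\ell=\rho^{1+1/n}$. Define

$$\begin{array}{lllll}N=2:&P=\operatorname{Im}(\xi_1+i\xi_2)^n,&P_0=\xi_2,&n_0=1,&h=\rho^{n/2+3},\\ N=3:&P=\operatorname{Im}(\xi_2+i\xi_3)^n,&P_0=P,&n_0=n,&h=\rho^3 .\end{array}$$

For a small $c_n>0$, we have $P/P_0\asymp\rho^{n-n_0}$ on $\{|\xi-\xi^\circ|<c_n\rho\}$. Put

$$T=\{|\xi_1-\rho/2|<\ell,\ |\xi'|<h\},\qquad I_n=\{\rho<|\xi|<2\rho\},\qquad B_n=\{R/2<|\xi|<R\},$$

$$S_0=\{R/4<|\xi|<R/2\},\qquad S_1=\{2\ell<|\xi-\xi^\circ|<3\ell\}.$$

Let $I\cap\Omega_n=I_n$ and $B\cap\Omega_n=T\cup B_n$. Within $\Omega_n$, the coefficient $b$ will vanish outside $S_0\cup S_1$.

We use smooth radial cutoff functions, each varying on its natural scale:

| cutoff | equals $1$ on | is supported in |
|---|---|---|
| $\chi_0$ | $\lvert\xi\rvert\le R/2$ | $\lvert\xi\rvert<R$ |
| $\chi_1$ | $\lvert\xi\rvert\le R/4$ | $\lvert\xi\rvert<R/2$ |
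| $\chi_2$ | $S_0$ | $R/8<\lvert\xi\rvert<R$ |
| $\chi_3$ | $\lvert\xi-\xi^\circ\rvert\le c_n\rho/2$ | $\lvert\xi-\xi^\circ\rvert<c_n\rho$ |
| $\chi_4$ | $\lvert\xi-\xi^\circ\rvert\le2\ell$ | $\lvert\xi-\xi^\circ\rvert<3\ell$ |
| $\chi_5$ | $\lvert\xi\rvert\le\rho$ | $\lvert\xi\rvert<2\rho$ |

Let $\Gamma$ be the fundamental solution of $-\Delta$, normalized as $\frac1{2\pi}\log(\ell/|\xi|)$ if $N=2$.

**Step 3: The first iterate.** Start from $y^0=\rho^n\chi_2$, $u^0=u^*$ and $\lambda^0=\lambda^*$. Then $\|w^0-w^*\|_W\asymp\rho^n$.

Let $Z(|\xi|)$ be the Newton potential of the shell $\{\rho<|\xi|<2\rho\}$ in dimension $N+2n$. Since $P$ is harmonic and homogeneous of degree $n$, we have $-\Delta(PZ)=P\mathbf 1_{I_n}$ in $\mathbb R^N$. For $|\xi|\le\rho$, the function $Z$ is a constant $\asymp\rho^2$. For $|\xi|\ge2\rho$, it is a fixed multiple of $\rho^{N+2n}|\xi|^{2-N-2n}$.

Put $y^1=\rho\chi_1PZ$. Then

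$$|y^1|\lesssim\rho^{n+3},\qquad|\Delta y^1|\lesssim\rho^{2n+3}\ \text{ on }S_0,\qquad y^1/P_0\asymp\rho^{n+3-n_0}\ \text{ on }\operatorname{supp}\chi_3 . \tag{7.3}$$

On $S_0$, set $b=-2\rho^{-2n}\Delta y^1=O(\rho^3)$ and $V=-b\rho^n$. On $T^-:=T\cap\{P<0\}$, set $V=-1$ and $\mu_1^*=1+y^1$.

Next, define

$$U=-\Gamma*(\mathbf 1_T\operatorname{sgn}P_0),\qquad p^1=\rho\chi_0P+\chi_3U,$$

$$\omega=2\nabla\chi_3\cdot\nabla U+U\Delta\chi_3,\qquad\gamma=\omega/y^1\ \text{ on }\operatorname{supp}\chi_3 .$$

Note that $\|p^1\|_\infty\to0$.

We check that $\gamma$ is small. On each cross-section of $T$, the function $\operatorname{sgn}P_0$ is orthogonal to the polynomials in $\xi'$ of degree less than $n_0$. Taylor expansion of $\Gamma$ in $\xi'$ therefore gives, at distance $s\gtrsim\ell$ from $T$,

$$|\nabla^kU|\lesssim|T|\,h^{n_0}s^{2-N-n_0-k}. \tag{7.4}$$

The smooth function $\omega$ is odd with respect to each of the $n_0$ nodal hyperplanes of $P_0$. Dividing successively by the corresponding linear forms yields

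$$|\omega|\lesssim\|\nabla^{n_0}\omega\|_\infty|P_0|\lesssim|T|h^{n_0}\rho^{-N-2n_0}|P_0| .$$

By (7.3) and $|T|\lesssim\rho h^{N-1}$, we obtain $|\gamma|\lesssim\rho$ in both dimensions.

Define $v^1$ and $\mu^1$ as follows:

| region | $v^1$ | $\mu_1^1$ | $\mu_2^1$ |
|---|---|---|---|
| $I_n$ | $\rho P$ | $0$ | $0$ |
| $T\setminus T^-$ | $0$ | $2-p^1$ | $0$ |
| $T^-$ | $-y^1$ | $0$ | $2-p^1$ |
| $B_n$ | $0$ | $1-p^1+\Delta p^1$ | $1-\Delta p^1$ |
| rest of $\Omega_n$ | $0$ | $1-p^1$ | $0$ |

Put $u^1=u^*+v^1$, and $w^1=w^*$ outside $\Omega_n$. Region by region, (7.2) holds with $\hat y=y^0$. So do the equations (4.1), which here read

$$(-\Delta+V+by^0)p^1+\gamma y^1=\mu_2^1-\mu_2^*,\qquad v^1-p^1=(\mu_1^1-\mu_1^*)+(\mu_2^1-\mu_2^*).$$

The sign and complementarity conditions hold for small $\rho$. Thus $w^1$ is a KKT point of the first subproblem, whatever the values of $b$ on $S_1$ and the data in the other balls. Moreover,

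$$\|x^1-x^*\|\ge\|\rho P\|_{L^2(I_n)}\gtrsim\rho^{n+3}. \tag{7.5}$$

**Step 4: A competitor in the second subproblem.** Put

$$j=(2-\kappa_N)n^2,\qquad\varpi=(\ell/\rho)^j=\rho^{(2-\kappa_N)n},\qquad\beta=\rho^{2n+13},\qquad\Pi=\beta|T| .$$

Then $j$ is an integer and $\Pi\gtrsim\rho^{2\kappa_Nn+21}$. In particular, $\rho^{3n}=o(\Pi)$.

For a parameter $\eta>0$, define

$$H_0=\operatorname{Re}\Big(\frac{\xi_1-\rho/2+i\xi_2}{\ell}\Big)^j,\qquad f_0=\beta\Delta(\chi_4H_0),\qquad f_1=f_0\mathbf 1_{\{|P_0|\ge\eta\ell^{n_0}\}} .$$

These $f_i$ are supported in $S_1$, and $|f_i|\lesssim\beta\ell^{-2}$. By (7.3), $|y^1|\gtrsim\rho^{n+4}$ on the support of $f_1$. Hence

$$b:=2f_1/(y^1)^2\quad\text{on }S_1$$

satisfies $|b|\lesssim\rho$. This completes the definition of the data in $\Omega_n$.

Put $\tilde z=\chi_5(\beta H_0+\Gamma*f_1)$. Then $-\Delta\tilde z=f_1$ outside $I_n$, and $|\tilde z|\lesssim\beta$ on $S_1$. Since $\Gamma*f_0=-\beta\chi_4H_0$, we have $\tilde z=\Gamma*(f_1-f_0)$ on $T$. Rescaling by $\ell$ shows that

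$$|\tilde z|\le\tau(\eta)\beta\quad\text{on }T,$$

where $\tau(\eta)$ is independent of $\rho$ and tends to $0$ as $\eta\to0$. On $I_n$, we have $|\Delta\tilde z|\lesssim\beta\varpi^{-1}\rho^{-2}$. Thus

$$\|\Delta\tilde z\|_{L^2(I_n)}^2\lesssim\rho^{2\kappa_Nn+24}=o(\Pi).$$

Let $L_1=-\Delta+V+by^1$ and $v_0=L_1\tilde z-\frac12b(y^1)^2$. Outside $I$, the function $v_0$ equals $V\tilde z$ on $T$, is $O(\rho^{3n})$ on $S_0\cup S_1$, and vanishes elsewhere. Put

$$s_0=\mathbf 1_{\Omega\setminus I}|v_0|+\mathbf 1_T|\tilde z|,\qquad\tilde e=(\tilde z+L_1^{-1}s_0,\ v_0+s_0).$$

Since $L_1^{-1}s_0\ge0$, the point $x^*+\tilde e$ is feasible for the second subproblem when $\rho$ is small.

We have $\|s_0\|_\infty\lesssim\beta$ and $\|s_0\|_1\le(2\tau(\eta)+o(1))\Pi$. By duality, $L_1^{-1}$ is bounded on $L^1(\Omega)$. Therefore, with an absolute constant $C$,

$$\mathcal G(\tilde e)\le(C\tau(\eta)+o(1))\Pi,\qquad\|v_0+s_0\|_2^2=o(\Pi). \tag{7.6}$$

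Next we estimate the last two terms in (7.1), with $(\hat y,\hat p)=(y^1,p^1)$. By (7.3) and (7.4),

$$\int_\Omega|bp^1|(y^1)^2\lesssim\rho^{3n}+\Pi(h/\ell)^{n_0}=o(\Pi).$$

Also, (7.2) gives $\|z\|_2^2\le C\|v\|_2^2+o(\Pi)$ for feasible points. For small $b_0$, the two terms are thus bounded in modulus by $\frac14\|v\|_2^2+o(\Pi)$. Comparing the minimizer $e^2=(z,v)$ with $\tilde e$ and using (7.6), we find

$$\mathcal G(e^2)\le(C\tau(\eta)+o(1))\Pi . \tag{7.7}$$

**Step 5: A lower bound for the second iterate.** Let $\mathcal L_j$ be the Legendre polynomial of degree $j$. Put

$$\sigma=\mathbf 1_T\,\mathcal L_j\big((\xi_1-\rho/2)/\ell\big),\qquad q=\chi_5(\Gamma*\sigma).$$

Then $|\sigma|\le1$, and $\sigma$ is orthogonal to all polynomials of degree less than $j$. Moreover, $(\sigma,H_0)=c_1|T|$, where $c_1>0$ depends only on $n$.

For small $\rho$, we have $|q|\le1$. Taylor expansion of $\Gamma$ gives

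$$|q|+|\Delta q|\lesssim|T|\varpi\rho^{-3}\quad\text{on }I_n .$$

On $S_1$, we have $|by^1q|\lesssim\rho^{n+3}|T|\ell^{2-N}\lesssim|T|\varpi$.

Test (7.2) for $e^2$ with $q$:

$$(q,f_1)=\int_T(\sigma+Vq)z+(by^1q,z)-\int_{I_n}z\Delta q-(q,v).$$

The left-hand side equals $(\sigma,\tilde z-\beta H_0)$, so its modulus is at least $(c_1-\tau(\eta))\Pi$. By feasibility, $v\ge0$ outside $I$ and $v+z\ge0$ on $T$. Hence

$$\int_{\Omega\setminus I}|v|\le2\mathcal G(e^2),\qquad\int_T|z|\le3\mathcal G(e^2).$$

Consequently,

$$(c_1-\tau(\eta))\Pi\le8\,\mathcal G(e^2)+C_n|T|\varpi\rho^{-3}\|e^2\| ,$$

with $C_n$ independent of $\rho$. Fix $\eta$ so small that $(1+8C)\tau(\eta)<c_1/2$, where $C$ is the constant in (7.7). We conclude that

$$\|x^2-x^*\|\gtrsim\beta\varpi^{-1}\rho^3=\rho^{\kappa_Nn+16}. \tag{7.8}$$

**Step 6: Choice of the parameters.** For each $n$, choose $\rho=\rho_n\le1/2$ so small that the bounds required in Step 1 hold and, by (7.5) and (7.8),

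$$t_n\le\rho_n^{n-1},\qquad\|x_n^1-x^*\|\ge\rho_n^{n+4},\qquad\|x_n^2-x^*\|\ge\rho_n^{\kappa_Nn+17}.$$

These choices are independent of one another, since all estimates were uniform in the data in the other balls. They define a single problem.

For large $n$, Theorem 6.1 applies to $w_n^0$. By strict convexity, $x_n^1$ and $x_n^2$ are the primal parts of successors. The asserted bounds follow. ∎

## Appendix A. An auxiliary result

The following estimate belongs to the classical theory of Riemann–Hilbert problems with negative index (Vekua, 1962). We include a proof of the form that we need.

**Lemma A.1.** *Let $1<s<2$, and let $\Phi\in W^{1,s}(\mathbb D;\mathbb C)$ be such that $\zeta^3\Phi$ is real on $\partial\mathbb D$. If $|\bar\partial\Phi|\le M|\Phi|+h$ with $0\le h\in L^1(\mathbb D)$, then*

$$\|\Phi\|_s\le C(M,s)\|h\|_1 .$$

*Proof.* Define

$$\mathcal T_0a(\zeta)=\frac1\pi\int_{\mathbb D}\frac{a(\zeta')}{\zeta-\zeta'}\,dA(\zeta'),\qquad\mathcal Ta(\zeta)=\mathcal T_0a(\zeta)+\overline{\mathcal T_0a(1/\bar\zeta)} .$$

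The second summand is holomorphic in $\mathbb D$. Thus $\bar\partial\mathcal T_0a=\bar\partial\mathcal Ta=a$, and $\mathcal Ta$ is real on $\partial\mathbb D$. Both operators map $L^t$ into $W^{1,t}$ for $1<t<\infty$. Since $|1-\zeta\overline{\zeta'}|\ge|\zeta-\zeta'|$, their kernels are bounded by $C/|\zeta-\zeta'|$. Hence they are bounded from $L^1$ to $L^s$, and on $L^\infty$.

Write $\bar\partial\Phi=a\Phi+h_1$, where $|a|\le M$ and $|h_1|\le\min\{h,|\bar\partial\Phi|\}$. Put

$$\Psi=\exp(-\mathcal Ta)\Phi,\qquad h_2=\exp(-\mathcal Ta)h_1 .$$

Then $\bar\partial\Psi=h_2$, and $\zeta^3\Psi$ is real on $\partial\mathbb D$. The function $\zeta^3\Psi-\mathcal T(\zeta^3h_2)$ is holomorphic, belongs to $W^{1,s}(\mathbb D)$, and has a real trace. It is therefore a constant $c$.

The holomorphic function $\Theta=\Psi-\mathcal T_0h_2$ satisfies

$$\zeta^3\Theta=c+\mathcal T(\zeta^3h_2)-\zeta^3\mathcal T_0h_2 .$$

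The left-hand side has mean value zero, so $|c|\le C\|h\|_1$. It follows that $\|\zeta^3\Theta\|_s\le C\|h\|_1$. The circular means of $|\Theta|^s$ increase with the radius, and hence $\|\Theta\|_s\le C\|\zeta^3\Theta\|_s$. This bounds $\Psi$, and thus $\Phi$. ∎
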